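# Limits on the decay of a chain of hyperbolic PDEs under one linear feedback law with idle inputs in arbitrary position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braun, Auriol and Brivadis stabilize a chain of three hyperbolic PDEs exponentially, with a separate controller for each placement of two inputs. We ask how fast a single controller can be when it does not know which inputs are active. We assume nonzero boundary coefficients and consider linear time-invariant controllers without instantaneous feedthrough, whose commands must decay together with the state. For the chain of three, one such controller gives the decay $e^{-ct\log t}$ in every spectrally controllable configuration with at least two active inputs. This order is optimal. We construct chains for which each of these configurations can be stabilized in finite time, while no common controller achieves $e^{-ct\log t}$ for every $c$. For long chains with one rightward input per junction, we compare controllers common to all spectrally controllable configurations with at most one, two or three idle inputs. With one, finite time is always achievable. With two, the optimal worst-case order is $e^{-ct\log t}$. With three, there are chains for which no common controller is faster than exponential.

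## 1 Introduction

Chains of hyperbolic Partial Differential Equations (PDEs) describe roads, canals and transmission lines made of several segments [1]. Their actuators often sit at interior junctions, where an input may be unable to act on some modes.

Chains actuated at one end are treated in [2], and a chain of three subsystems with one interior input in [3]. Braun, Auriol and Brivadis [4] study the same chain when two of its four interior inputs are active. They rewrite it as an Integral Difference Equation (IDE) and stabilize each configuration exponentially, under a spectral condition where one is needed. They have since extended the method to general IDEs [5] and to general networks [6]. In these works the controller is designed for a known set of inputs. For a known set of inputs, many hyperbolic systems can even be brought to rest in finite time; see the survey [7].

We study whether one controller can serve all positions of the inputs, and at what cost in speed. This is a problem of passive fault tolerance [8, 9]. The closest result we know is due to Stoustrup and Blondel [9]. They show that one linear compensator can stabilize a finite-dimensional plant under the failure of any single sensor or actuator, given suitable detectability and stabilizability. The chain of [4] has two idle inputs and infinitely many modes.

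Our results are summarized below. In each row, one controller must serve all spectrally controllable configurations with the stated number of idle inputs.

| Idle inputs | Always achievable | Impossible for some chains |
|---|---|---|
| at most 1 | finite time | |
| at most 2 | $e^{-ct\log t}$ for some $c>0$ | $e^{-ct\log t}$ for every $c>0$ |
| at most 3 | | $e^{-\omega t}$ for every $\omega>0$ |

The positive results (Theorem 5) need nonzero boundary coefficients and a condition on the positions of the installed inputs, which the chain of [4] satisfies. The negative results hold for all linear time-invariant controllers without instantaneous feedthrough, when idle commands are also required to decay. The obstruction in the second row occurs for the chain of [4] (Theorem 9). The one in the third row is proved for chains of at least 203 subsystems (Theorem 12).

We use the factorization approach to feedback [10] and the module description of networks [11]. Value distribution theory was applied to simultaneous stabilization by Blondel [12]. Other borrowed ideas are credited where they appear.

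Section 2 states the problem. Section 3 constructs the controllers. Section 4 proves the lower bound for two idle inputs, and Section 5 constructs the examples. Technical lemmas are proved in the appendices.

## 2 Problem Formulation

We consider $N\ge3$ subsystems. For $t\ge 0$, $x\in[0,1]$ and $1\le i\le N$,

$$
\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+(x)v_i,\qquad
\partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-(x)u_i. \tag{1}
$$

The velocities $\lambda_i,\mu_i$ are positive constants, and the couplings $\sigma_i^\pm$ are real and continuous. We set $\tau_i=1/\lambda_i+1/\mu_i$. At the ends, $u_1(t,0)=q_{11}v_1(t,0)$ and $v_N(t,1)=\rho_{NN}u_N(t,1)$. At junction $i\in\{1,\dots,N-1\}$,

$$
\begin{aligned}
v_i(t,1)&=\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0)+V_{2i-1}(t),\\
u_{i+1}(t,0)&=q_{i+1,i+1}v_{i+1}(t,0)+q_{i+1,i}u_i(t,1)+V_{2i}(t).
\end{aligned}\tag{2}
$$

There are $n=2N-2$ inputs, numbered from left to right. For $N=3$, the inputs $1,2,3,4$ are $\bar U_1,\bar U_4,\bar U_2,\bar U_3$ in [4]. The system is well posed in $L^2$, with traces that are locally square integrable in time [1].

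### 2.1 Configurations and controllers

A *configuration* is the set $S\subset\{1,\dots,n\}$ of active inputs. Let $\Delta_S$ be the coordinate projection onto $S$. The controller produces commands $U(t)\in\mathbb R^n$, and the chain receives

$$V=\Delta_SU+w,$$

where $w\in L^2$ is a disturbance supported in $[0,1]$.

A *controller* is any causal, linear, time-invariant law that computes $U$ from the state and has the following property. For zero initial data, $\hat U=L\hat V$, where the hat denotes the Laplace transform, $L$ is holomorphic on a right half-plane, and

$$L(s)\to0\quad\text{uniformly as }\operatorname{Re}s\to+\infty. \tag{3}$$

Condition (3) excludes instantaneous feedthrough from $V$ to $U$. It allows unbounded memory, spatial integrals of the state, interior point values and outgoing boundary traces.

The controller starts with empty memory. It *has decay $\Gamma$ in $S$* if there is $K$ such that, for all initial data, all $w$ and all $t\ge1$,

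$$
\|(u,v)(t)\|_{L^2}+\|U\|_{L^2(t,t+1)}\le K\,\Gamma(t)\big(\|(u,v)(0)\|_{L^2}+\|w\|_{L^2}\big). \tag{4}
$$

This is an internal stability requirement: $w$ excites the memory of the controller, and all commands must decay afterwards, including the idle ones. The controller is *finite-time* in $S$ if $\Gamma$ can be taken to vanish for large $t$. It is *superexponential* in $S$ if it has decay $e^{-\omega t}$ for every $\omega>0$.

### 2.2 An IDE common to all configurations

Let $\mathcal E$ be the algebra of real measures with compact support in $[0,\infty)$. Products are convolutions, and $1=\delta_0$. We use the following measurements $y_j$ and delays $\theta_j$:

- $y_1=v_1(t,0)$ and $\theta_1=1/\mu_1$;
- $y_n=u_N(t,1)$ and $\theta_n=1/\lambda_N$;
- for $1<i<N$, $(y_{2i-2},y_{2i-1})=(u_i,v_i)\big(t,\frac{\lambda_i}{\lambda_i+\mu_i}\big)$ and $\theta_{2i-2}=\theta_{2i-1}=\frac1{\lambda_i+\mu_i}$.

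No input reaches $y_j$ in a time shorter than $\theta_j$. Set $p_j(t)=y_j(t+\theta_j)$, $\theta=\max_j\theta_j$ and $t_0=\max_i\tau_i$.

We solve (1) in the $x$ direction from the measurement point, by successive approximations along the characteristics. For $1<i<N$ and $t\ge t_0$, this gives

$$
\begin{pmatrix}u_i\\ v_i\end{pmatrix}(t,x)=
\begin{pmatrix}p_{2i-2}(t-\frac{x}{\lambda_i})\\ p_{2i-1}(t-\frac{1-x}{\mu_i})\end{pmatrix}
+\int_{x/\lambda_i}^{(1-x)/\mu_i}K_i(x,\nu)\begin{pmatrix}p_{2i-2}\\ p_{2i-1}\end{pmatrix}(t-\nu)\,d\nu, \tag{5}
$$

with $K_i$ bounded. For $i=1$, the pointwise terms are $q_{11}p_1(t-\frac1{\mu_1}-\frac x{\lambda_1})$ and $p_1(t-\frac{1-x}{\mu_1})$, and the integral again runs between the two delays. The case $i=N$ is symmetric. Substitution into (2) yields the IDE

$$Dp=V,\qquad D\in\mathcal E^{n\times n},\qquad D(\{0\})=I. \tag{6}$$

It holds for $t\ge t_0$, and for all $t$ if the initial state is zero. We write $d=\det D$, so that $d(\{0\})=1$.

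### 2.3 Structural Assumptions

**Assumption 1.** The boundary coefficients $q_{ij}$ and $\rho_{ij}$ are real and nonzero.

This is Assumption 2 of [4], and it is in force throughout. We do not need the stability of the chain without in-domain couplings, which is Assumption 1 of [4]. Our examples can be chosen to satisfy it, by taking all boundary coefficients smaller than $1/2$ in modulus.

A *mode* is a pair $(s,\eta)$, where $s\in\mathbb C$ and $\eta\neq0$ is a row vector with $\eta\hat D(s)=0$. It is *hidden from $S$* if $\eta_j=0$ for all $j\in S$. A configuration is *spectrally controllable* if no mode is hidden from it. This is the Fattorini–Hautus test, and it plays the role of the spectral assumption of [4].

A *block* is one of the sets $\{1\}$ and $\{n\}$, or a pair of inputs whose indices differ by $1$ or $2$. For $N=3$, every pair of inputs contains a block.

## 3 Design of one control law for all configurations

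Let $\mathcal Q=\mathcal E^n/D\mathcal E^n$, and let $b_j\in\mathcal Q$ be the class of the $j$-th basis vector. Define the ideal

$$J_S=\Big\{a\in\mathcal E:\ a\mathcal Q\subset\sum_{j\in S}\mathcal Eb_j\Big\}.$$

An element of $\mathcal E$ is called *monic* if it has the form $\delta_\tau+k$ with $\tau>0$ and $k\in L^2(0,\tau)$.

**Lemma 2.**

(a) If $a\in\mathcal E$ and $a(\{0\})=1$, then every $\delta_T$ is invertible modulo $a$.

(b) $J_S$ contains $d$. If no mode at $s$ is hidden from $S$, then $J_S$ contains an element $a$ with $\hat a(s)\ne0$.

(c) If $S$ contains a block, then $J_S$ contains a monic element.

(d) For each $s$, the left kernel of $\hat D(s)$ has dimension at most one. Every mode satisfies $(\eta_{2i-1},\eta_{2i})\neq0$ at every junction $i$.

The proof is in Appendix A. By (a), we can fix $\gamma\in\mathcal E$, supported in $[\theta,\infty)$, with $\gamma\equiv1\pmod d$.

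Let $\mathcal S$ be the set of real measures $a$ on $[0,\infty)$ for which there is $C$ such that

$$\|a\|_\omega:=\int e^{\omega t}\,d|a|(t)\le\exp(Ce^{C\omega})\quad\text{for all }\omega\ge0 .$$

The norms $\|\cdot\|_\omega$ are submultiplicative. Hence $\mathcal S$ is an algebra, and it contains every series $\sum_k c_ka^k/k!$ with $a\in\mathcal E$ and $(c_k)$ real and bounded. For a matrix $M$, we write $M_F$ for the principal submatrix indexed by $F$.

**Lemma 3.** Let $\mathcal A$ be $\mathcal E$ or $\mathcal S$. Let $W\in\mathcal A^{n\times n}$ be supported in $[\theta,\infty)$, and suppose that $I-W=DX$ with $X\in\mathcal A^{n\times n}$. Then there is $Y\in\mathcal A^{n\times n}$ such that the autoregressive law

$$XU+Yy=0 \tag{7}$$

is a controller with the following property. In every configuration $S$ for which $\det(I-W)_{S^c}$ is invertible in $\mathcal A$, it is finite-time if $\mathcal A=\mathcal E$, and has decay $e^{-ct\log t}$ for some $c>0$ if $\mathcal A=\mathcal S$.

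The proof is in Appendix B. The next lemma, proved in Appendix C, separates finitely many modes from the others.

**Lemma 4.** Let $g$ be monic.

(a) Let $J$ be an ideal of $\mathcal E$ that contains $g$ and an element with unit mass at $0$. The Laplace transforms of the elements of $J$ have finitely many common zeros. If they have none, then $J=\mathcal E$.

(b) Let $\Sigma$ be the set of common zeros of $\hat d$ and $\hat g$ with $\operatorname{Im}s\ge0$. There are $\varepsilon_\alpha\in\mathcal E$, indexed by $\alpha\in\Sigma\cup\{*\}$, such that

$$\sum_\alpha\varepsilon_\alpha\equiv1,\qquad \varepsilon_\alpha\varepsilon_\beta\equiv0\quad(\alpha\ne\beta)\pmod d .$$

Moreover, $\varepsilon_*\in g\mathcal E$, and $\varepsilon_s\in d\mathcal E+a\mathcal E$ whenever $s\in\Sigma$, $a\in\mathcal E$ and $\hat a(s)\ne0$.

**Theorem 5.** Under Assumption 1, the following statements hold.

(i) Every spectrally controllable configuration that contains a block has a finite-time controller.

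Let $P$ be a spectrally controllable configuration that contains three disjoint blocks.

(ii) One controller is finite-time in all spectrally controllable configurations $P\setminus F$ with $|F|\le1$.

(iii) One controller has decay $e^{-ct\log t}$, for some $c>0$, in all spectrally controllable configurations $P\setminus F$ with $|F|\le2$.

*Proof.* (i) Lemmas 2 and 4(a) give $J_S=\mathcal E$. Hence $b_j=\sum_{i\in S}c_{ij}b_i$ for every $j$, with $c_{ij}\in\mathcal E$. Set $W_{ij}=\gamma c_{ij}$ for $i\in S$, and $W_{ij}=0$ otherwise. Since $d\mathcal Q=0$, the columns of $I-W$ lie in $D\mathcal E^n$. Moreover $(I-W)_{S^c}=I$, so Lemma 3 applies.

(ii) Let $G_1,G_2,G_3\subset P$ be disjoint blocks, with indices taken modulo $3$. A product of monic elements is monic, so there is a monic $g\in J_{G_1}\cap J_{G_2}\cap J_{G_3}$. Apply Lemma 4(b) to $g$. For each $\alpha$, we construct $C^\alpha\in\mathcal E^{n\times n}$, with zero rows outside $P$, such that

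$$\varepsilon_\alpha b_j=\sum_iC^\alpha_{ij}b_i\quad\text{for all }j. \tag{8}$$

For $\alpha=*$, we use $\varepsilon_*\in J_{G_l}$ for $l=1,2,3$. If $j\in G_l$, we choose column $j$ supported in $G_{l-1}$. The remaining columns are chosen supported in $G_1$. Then $C^*_{jj}=0$ and $C^*_{ij}C^*_{ji}=0$ for all $i,j$.

For $s\in\Sigma$, let $(s,\eta)$ be the mode, which is unique up to scaling. The set $R_s=\{j\in P:\eta_j\neq0\}$ is nonempty. By Lemmas 2(b) and 4(b), $\varepsilon_s\in J_{\{i\}}$ for every $i\in R_s$. Arrange $R_s$ in a cycle. If $j\in R_s$, we choose column $j$ of $C^s$ supported at the predecessor of $j$. The remaining columns are chosen supported at any one element of $R_s$. Then $C^s_{jj}=0$ unless $R_s=\{j\}$. For $i\ne j$, we have $C^s_{ij}C^s_{ji}=0$ unless $R_s=\{i,j\}$.

Set

$$W=\gamma\sum_\alpha\varepsilon_\alpha C^\alpha .$$

Since $\varepsilon_\alpha^2\equiv\varepsilon_\alpha\pmod d$, identity (8) gives $\sum_iW_{ij}b_i=b_j$. Thus $I-W\in D\mathcal E^{n\times n}$. The rows of $W$ outside $P$ vanish. For $S=P\setminus F$ with $F\subset P$, the determinant in Lemma 3 is therefore $\det(I-W)_F$.

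If $P\setminus F$ is spectrally controllable, then no $R_s$ is contained in $F$. Hence $W_{jj}=0$ for all $j\in F$. For $|F|\le 1$ the determinant equals $1$, which proves (ii).

(iii) Let $F=\{i,j\}$, with $i<j$ and $P\setminus F$ spectrally controllable. Then $C^\alpha_{ij}C^\alpha_{ji}=0$ for every $\alpha$, so

$$a_F:=W_{ij}W_{ji}\in d\mathcal E .$$

For each such pair, replace $W_{ij}$ by

$$W_{ij}\sum_{k\ge0}\frac{(-a_F)^k}{(k+1)!}\in\mathcal S \tag{9}$$

and leave $W_{ji}$ unchanged. Each entry is modified at most once, and by an element of $d\mathcal S$. Hence the new matrix satisfies $I-W\in D\mathcal S^{n\times n}$. It is still supported in $[\theta,\infty)$, and it has the same diagonal and the same zero rows. Now

$$\det(I-W)_F=1-(1-e^{-a_F})=e^{-a_F},$$

which is invertible in $\mathcal S$. Lemma 3 concludes the proof. ∎

The function $(1-e^{-z})/z$ in (9) is a familiar device for constructing entire maps that omit a hypersurface; see [13].

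For the chain of [4], take $P=\{1,2,3,4\}$ with the blocks $\{1\}$, $\{2,3\}$ and $\{4\}$. One controller, fed by four point measurements, then handles every spectrally controllable configuration with two, three or four active inputs. The theorem also applies, for $N\ge6$, to the set of rightward inputs

$$P_N=\{2,4,\dots,n\}.$$

## 4 A lower bound for two idle inputs

We now consider an arbitrary controller. Fix a spectrally controllable configuration $P$ and set $M=(I-L_P)^{-1}$. By (3), $M$ is defined on a right half-plane and tends uniformly to $I$ as $\operatorname{Re}s\to+\infty$.

**Lemma 6.** Suppose that the controller is superexponential in $P$. Then $M$ extends to an entire function, and the following hold for nonempty $F\subset P$.

(a) If $P\setminus F$ is not spectrally controllable, then $\det M_F$ has a zero.

(b) If the controller is superexponential in $P\setminus F$, then $\det M_F$ has no zero.

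(c) If the controller has decay $e^{-ct\log t}$ in $P$ for every $c$, then for every $\epsilon>0$ there is $C_\epsilon$ such that $\log\|M(s)\|\le C_\epsilon e^{\epsilon|s|}$ on $\mathbb C$.

*Proof.* Take zero initial data and disturbances whose components outside $P$ vanish. In configuration $P$,

$$\hat V_P=M\hat w_P,\qquad \hat U_P=(M-I)\hat w_P. \tag{10}$$

The scalar functions $f_1=\mathbf 1_{[0,1]}$ and $f_2=e^t\mathbf 1_{[0,1]}$ satisfy

$$e\,s\hat f_1(s)-(s-1)\hat f_2(s)=e-1. \tag{11}$$

Apply $f_1$ and $f_2$ at input $j$. By (10) and (11), column $j$ of $M-I$ is a combination, with polynomial coefficients, of the two transforms $\hat U_P$. These are entire by (4), so $M$ is entire.

(a) The Laplace transform of the state is entire with values in $L^2$. By analytic continuation it solves the transformed equations (1) for every $s$, so it is entire with values in $H^1$. Hence $\hat p$ is entire and $\hat D\hat p=\hat V$ on $\mathbb C$.

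Let $(s,\eta)$ be hidden from $P\setminus F$. Then $\eta\hat V(s)=0$, and (10)–(11) give $\eta_PM(s)=0$. In particular $\eta_FM_F(s)=0$. Finally $\eta_F\ne0$, because $P$ is spectrally controllable.

(b) In configuration $P\setminus F$, take a disturbance whose components outside $F$ vanish. The same signals solve the closed loop in configuration $P$ with disturbance $w-\Delta_FU$. Therefore $\hat U_F=(M_F-I)(\hat w_F-\hat U_F)$, that is,

$$\hat U_F=(I-M_F^{-1})\hat w_F .$$

By (4) and (11), $M_F^{-1}$ is entire as well. Hence $\det M_F$ has no zero.

(c) Let $c\ge1$, and let $U$ be one of the responses used to express $M$. Since $k^k\ge k!$,

$$
|\hat U(s)|\le K_c\,e^{|s|}\sum_{k\ge0}\Big(\frac{e^{k|s|/c}}{k!}\Big)^{c}
\le K_c\,e^{|s|}\exp\big(ce^{|s|/c}\big).
$$

As $c$ is arbitrary, the bound on $M$ follows. ∎

**Theorem 7.** Let $P$ be spectrally controllable, and let $Q\subset P$ have four elements. Suppose that $P\setminus F$ is not spectrally controllable for at least three of the four triples $F\subset Q$.

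If a controller is superexponential in every configuration $P\setminus F$ with $F\subset Q$ and $|F|\le2$, then there is $c>0$ such that it does not have decay $e^{-ct\log t}$ in $P$. In particular, it is not finite-time in $P$.

*Proof.* Suppose that it has this decay for every $c$. Let $F\subset Q$ have one or two elements. By Lemma 6(b), $\det M_F=e^h$ with $h$ entire. By Lemma 6(c) and the Borel–Carathéodory inequality, $|h(s)|\le C'_\epsilon e^{\epsilon|s|}$ for every $\epsilon>0$.

Since $M\to I$, the function $h$ is bounded on some vertical line. The Phragmén–Lindelöf principle, applied on both sides of that line, shows that $h$ is bounded on $\mathbb C$. Thus $h$ is constant and $\det M_F\equiv1$. It follows that

$$M_{ii}\equiv1,\qquad M_{ij}M_{ji}\equiv0\qquad(i\ne j\text{ in }Q).$$

Draw an arrow $i\to j$ when $i\neq j$ and $M_{ij}\not\equiv0$. No two vertices are joined in both directions. For a triple $F=\{i,j,k\}\subset Q$,

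$$\det M_F=1+M_{ij}M_{jk}M_{ki}+M_{ik}M_{kj}M_{ji}.$$

If this function has a zero, then $F$ is a directed triangle. By Lemma 6(a), three triples of $Q$ are directed triangles.

These three triples share a vertex $o$, and any two of the three arrows at $o$ lie in one of them. So, of any two of these arrows, one enters $o$ and the other leaves it. This is impossible for three arrows. ∎

## 5 Nontrivial examples where the limits are reached

In this section the velocities and boundary coefficients are given. We take $\sigma_1^-=0$, and $\sigma_i^+=0$ for $i\ge2$. Set

$$
B_1(s)=q_{11}e^{-\tau_1s}+\frac1{\lambda_1}\int_0^1\sigma_1^+(1-x)e^{-\tau_1sx}dx,\qquad
k_i(s)=\frac1{\mu_i}\int_0^1\sigma_i^-(x)e^{-\tau_isx}dx,
$$

and $B_N(s)=\rho_{NN}e^{-\tau_Ns}+k_N(s)$. For every $s$, the solutions of the transformed equations (1) with the two end conditions are freely parametrized by their incoming junction values. They satisfy $\hat u_1(1)=B_1\hat v_1(1)$ and $\hat v_N(0)=B_N\hat u_N(0)$. For $1<i<N$, they satisfy

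$$\hat u_i(1)=e^{-s/\lambda_i}\hat u_i(0),\qquad \hat v_i(0)=e^{-s/\mu_i}\hat v_i(1)+k_i\hat u_i(0).$$

Write $\psi_i=\eta_{2i-1}$, $\varphi_i=\eta_{2i-2}$ and $\beta_i=\rho_{i-1,i}\psi_{i-1}+q_{ii}\varphi_i$. By (2), the equation $\eta\hat D(s)=0$ becomes

$$
\begin{aligned}
&\psi_1=B_1(\rho_{11}\psi_1+q_{21}\varphi_2),\qquad \varphi_N=B_N\beta_N,\\
&\psi_i=e^{-s/\mu_i}\beta_i,\qquad
\varphi_i=k_i\beta_i+e^{-s/\lambda_i}(\rho_{ii}\psi_i+q_{i+1,i}\varphi_{i+1})\qquad(1<i<N).
\end{aligned}\tag{12}
$$

**Lemma 8.** Let $\tau>0$. A real continuous $\sigma$ can be chosen so that $\int_0^1\sigma(x)e^{-\tau sx}dx$ takes prescribed real values at finitely many real points, and avoids one prescribed value at each point of a countable set $\Omega\subset\mathbb C$ disjoint from them.

*Proof.* Distinct exponentials are linearly independent over $\mathbb C$. The interpolation conditions therefore define a nonempty closed affine subspace of $C([0,1];\mathbb R)$, on which the value at any $s\in\Omega$ is a nonconstant affine function. Each forbidden value excludes a closed nowhere dense subset, and Baire's theorem applies. ∎

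### 5.1 The chain of three

**Theorem 9.** Let $N=3$. Take any velocities and any nonzero boundary coefficients with $\rho_{11}q_{22}\ne\rho_{12}q_{21}$ and $\rho_{22}q_{33}\neq\rho_{23}q_{32}$. There are continuous in-domain couplings with the following properties.

1. Each single input has a hidden mode with $s>0$.
2. Each configuration with at least two inputs is spectrally controllable and has a finite-time controller.
3. One controller has decay $e^{-ct\log t}$, for some $c>0$, in all configurations with at least two inputs.
4. No controller has decay $e^{-ct\log t}$ for every $c>0$ in all these configurations.

*Proof.* Take $\sigma_2^-=0$. The second line of (12) reads

$$
\rho_{12}\psi_1=e^{s/\mu_2}\psi_2-q_{22}\varphi_2,\qquad
q_{32}\varphi_3=e^{s/\lambda_2}\varphi_2-\rho_{22}\psi_2. \tag{13}
$$

It defines a plane in $\mathbb C^4$. On this plane, any two coordinates of $\eta=(\psi_1,\varphi_2,\psi_2,\varphi_3)$ are linearly independent, with one exception: $\psi_1$ and $\varphi_3$ are proportional when $s$ lies in the countable set

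$$\Omega=\{s:e^{\tau_2s}=q_{22}\rho_{22}\}.$$

Choose distinct large real numbers $s_1,\dots,s_4\notin\Omega$. At $s_j$, take a nonzero real solution of (13) with $\eta_j=0$. We claim that

$$
\rho_{11}\psi_1+q_{21}\varphi_2=\frac{\rho_{11}e^{s/\mu_2}\psi_2+(\rho_{12}q_{21}-\rho_{11}q_{22})\varphi_2}{\rho_{12}}\ne0 .
$$

For $j=1,2$, exactly one of $\psi_1,\varphi_2$ vanishes. For $j=3$, the claim follows from the hypothesis on the first junction. For $j=4$, we have $\varphi_2=\rho_{22}e^{-s/\lambda_2}\psi_2$, and the claim holds for $s_4$ large. By symmetry, $\beta_3\neq0$ in all four cases.

We can thus prescribe $B_1(s_j)$ and $B_3(s_j)$ so that the first line of (12) holds. Lemma 8 provides couplings with these values and with $B_1\ne0$ on $\Omega$. This proves property 1.

A mode hidden from two inputs would have $s\in\Omega$, $\psi_1=\varphi_3=0$ and $\varphi_2\ne0$. Then (12) would give $B_1(s)=0$, which is excluded. Properties 2 and 3 now follow from Theorem 5. Property 4 follows from Theorem 7 with $P=Q=\{1,2,3,4\}$. ∎

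### 5.2 Long chains

**Lemma 10.** Let $\mathcal C$ be any family of triples in $P_N\setminus\{2,n\}$. There are continuous couplings such that, for every $F\subset P_N\setminus\{2,n\}$, the configuration $P_N\setminus F$ is spectrally controllable if and only if $F$ contains no member of $\mathcal C$.

*Proof.* Choose distinct numbers $s_T>0$ for $T\in\mathcal C$. For each $T$ we build a real vector $\eta^T$, starting from $\psi_1=1$. Successively for $i=2,\dots,N$, take $\varphi_i=0$ if $2i-2\notin T$, and otherwise take any $\varphi_i\ne0$ with $\beta_i\ne0$. For $i<N$, set $\psi_i=e^{-s_T/\mu_i}\beta_i$.

By induction, all $\psi_i$ and $\beta_i$ are nonzero. Hence (12) holds at $s_T$ for suitable real values $k_i(s_T)$, together with $B_1(s_T)=1/\rho_{11}$ and $B_N(s_T)=0$.

Using Lemma 8, first choose $\sigma_2^-,\dots,\sigma_N^-$ with the required values. The function $B_N$ is the transform of a nonzero measure, so it has countably many zeros. Then choose $\sigma_1^+$ with the required values and with $\rho_{11}B_1\neq1$ at every zero of $B_N$ other than the points $s_T$.

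Consider a mode hidden from $\{2,n\}$. By Lemma 2(d), $\psi_1\ne0$ and $\psi_{N-1}\ne0$. Thus (12) gives $\rho_{11}B_1(s)=1$ and $B_N(s)=0$. Hence $s=s_T$ for some $T$, and $\eta$ is a multiple of $\eta^T$. The support of $\eta^T$ in $P_N$ is exactly $T$. ∎

For $N\ge7$, take for $\mathcal C$ the four triples of a four-element set. Theorem 7 then shows that the order $e^{-ct\log t}$ in Theorem 5(iii) is optimal for $P_N$ as well.

For three idle inputs we use the following lemma, proved in Appendix D.

**Lemma 11.** There is a family $\mathcal C$ of triples of $\{1,\dots,200\}$ with the following property. For no entire $200\times200$ matrix function $M$ are the principal minors $\det M_F$, $|F|=3$, all nonzero functions that have a zero exactly when $F\in\mathcal C$.

**Theorem 12.** Let $N\ge203$, and take any velocities and any nonzero boundary coefficients. There are continuous in-domain couplings and a family of configurations, consisting of $P_N$ and of sets $P_N\setminus F$ with $|F|=3$, such that:

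1. each member of the family is spectrally controllable and has a finite-time controller;
2. no controller is superexponential in all members of the family.

*Proof.* Identify $\{1,\dots,200\}$ with a subset of $P_N\setminus\{2,n\}$. Take $\mathcal C$ from Lemma 11 and the couplings from Lemma 10. The family consists of $P_N$ and of the sets $P_N\setminus F$, where $F$ runs over the triples of this subset that are not in $\mathcal C$. Each member is spectrally controllable and contains the block $\{n\}$, so Theorem 5(i) applies.

Suppose that one controller is superexponential in all of them. By Lemma 6, $M$ is entire, and $\det M_F$ has a zero exactly when $F\in\mathcal C$. None of these minors vanishes identically, since $M\to I$. This contradicts Lemma 11. ∎

## 6 Conclusion

For the chain of [4], one linear time-invariant controller handles all spectrally controllable configurations with at least two active inputs, and it is faster than any exponential. Within the class of Section 2.1, the best order that can be guaranteed is $e^{-ct\log t}$, although each configuration alone can be stabilized in finite time. On long chains, a third idle input can rule out superexponential decay.

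The lower bounds concern specially chosen couplings, and families of configurations that include the one with no idle input. The constant in Theorem 7 depends on the controller. The controller of Theorem 5(iii) has infinite memory in general, and we make no claim about robustness to delays. We have not determined the smallest $N$ for Theorem 12, nor whether its family admits a common exponentially stabilizing controller.

## Appendix A. Proof of Lemma 2

(a) The measure $1-a$ has no mass at $0$, so $\|1-a\|_\omega<1$ for very negative $\omega$. A Neumann series gives a locally finite inverse $a^{-1}$ on $[0,\infty)$. Let $a'$ be its restriction to $[0,T)$. Then $1-aa'=a(a^{-1}-a')$ has compact support in $[T,\infty)$, so it lies in $\delta_T\mathcal E$.

(b) Append to $D$ the columns of the identity indexed by $S$. By Cramer's rule, every maximal minor of this matrix lies in $J_S$, and $d\mathcal Q=0$. If no mode at $s$ is hidden from $S$, the transform of one of these minors does not vanish at $s$.

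(c) Let $1<i<N$. By (5), the traces of subsystem $i$ at $x=0$ and $x=1$ are obtained from $(p_{2i-2},p_{2i-1})$ by matrices

$$H^0=\operatorname{diag}(1,\delta_{1/\mu_i})+K^0,\qquad H^1=\operatorname{diag}(\delta_{1/\lambda_i},1)+K^1 .$$

Here $K^0$ and $K^1$ are bounded functions supported in $[0,1/\mu_i]$ and $[0,1/\lambda_i]$, respectively. Up to a scalar exponential, $\hat H^0$ and $\hat H^1$ are fundamental matrices of the transformed equations (1). The trace of the coefficient matrix of that differential system does not involve $\sigma_i^\pm$. Liouville's formula therefore gives $\det H^0=\delta_{1/\mu_i}$ and $\det H^1=\delta_{1/\lambda_i}$.

In columns $2i-2$ and $2i-1$ of $D$, only four rows are nonzero:

$$
\begin{pmatrix}r_{2i-3}\\ r_{2i-2}\end{pmatrix}=\begin{pmatrix}0&-\rho_{i-1,i}\\ 1&-q_{ii}\end{pmatrix}H^0,\qquad
\begin{pmatrix}r_{2i-1}\\ r_{2i}\end{pmatrix}=\begin{pmatrix}-\rho_{ii}&1\\ -q_{i+1,i}&0\end{pmatrix}H^1. \tag{14}
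$$

In $\mathcal Q$ we have $\sum_{j=2i-3}^{2i}b_jr_j=0$. Both matrices in (14) are invertible modulo $d$, by (a). Consequently, the two elements $b_j$ of any one junction generate $\mathcal Q$. This proves (c) when $S$ consists of the two inputs of a junction.

Any other two-element block consists of one index from each matrix in (14), for some $i$. Let $j<j'$ be the two remaining indices. Then $(j,j')\ne(2i-2,2i-1)$. Modulo the $b_l$ with $l\in S$, the element $b_j$ generates $\mathcal Q$ and is annihilated by $\det(r_j,r_{j'})$. By (14), this determinant is a nonzero multiple of $\delta_{\tau_i}$ plus a bounded function on $[0,\tau_i]$.

Finally, write $(u_1,v_1)(\cdot,1)=(Bp_1,Ap_1)$ with $A,B\in\mathcal E$. The element $B/q_{11}$ is monic. The first column of $D$ gives

$$(A-\rho_{11}B)b_1=q_{21}Bb_2. \tag{15}$$

Since $b_1$ and $b_2$ generate $\mathcal Q$, we get $B\in J_{\{1\}}$. The block $\{n\}$ is symmetric.

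(d) The coordinates of a left null vector of $\hat D(s)$ satisfy the transforms of the relations above. The transformed matrices (14) are invertible for every $s$, so the two coordinates at any junction determine $\eta$. Moreover $(\hat A(s),\hat B(s))\ne0$, by uniqueness for the differential system in $x$. Hence (15) gives a nontrivial relation between $\eta_1$ and $\eta_2$. ∎

## Appendix B. Proof of Lemma 3

Let $Z=\operatorname{diag}(\delta_{\theta_j})$. We have $D(\{0\})=X(\{0\})=I$, so both matrices have causal inverses, as in Lemma 2(a). The matrix $I-XD=D^{-1}WD$ is supported in $[\theta,\infty)$. It can therefore be written $YZ$ with $Y\in\mathcal A^{n\times n}$.

For zero initial data, $y=ZD^{-1}V$. The law (7) then has $L=I-(I-\hat W)^{-1}$, which satisfies (3). Since $y$ depends on $V$ with a positive delay, the method of steps shows that the closed loop is well posed.

Extend $p,y,U$ by zero to $t<0$. By (6), $Dp=V+\xi$ and $y=Zp+\xi'$, where $\xi$ and $\xi'$ are supported in $[0,t_0]$. By well-posedness, their $L^2$ norms are bounded by a constant times $m_0=\|(u,v)(0)\|_{L^2}+\|w\|_{L^2}$. The closed loop reads

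$$
\begin{pmatrix}D&-\Delta_S\\ I-XD&X\end{pmatrix}\begin{pmatrix}p\\ U\end{pmatrix}=\begin{pmatrix}w+\xi\\ -Y\xi'\end{pmatrix}.
$$

By the Schur complement formula, the determinant of this matrix is

$$\det\big(DX+(I-DX)\Delta_S\big)=\det\big(I-W\Delta_{S^c}\big)=\det(I-W)_{S^c}.$$

If it is invertible in $\mathcal A$, the matrix has an inverse with entries in $\mathcal A$.

For $\mathcal A=\mathcal E$, the signals $p$ and $U$ vanish after a fixed time. For $\mathcal A=\mathcal S$, Young's inequality gives a constant $C$ such that

$$\|e^{\omega\,\cdot}(p,U)\|_{L^2}\le\exp(Ce^{C\omega})\,m_0\qquad(\omega\ge0).$$

For $t\ge1$, the choice $\omega=(\log t)/C$ yields

$$\|(p,U)\|_{L^2(t,\infty)}\le \exp\big(Ct-C^{-1}t\log t\big)\,m_0.$$

By (5), for $t\ge t_0$ the norm of the state is bounded by a constant times $\|p\|_{L^2(t-t_0,t)}$. This proves both assertions. ∎

## Appendix C. Proof of Lemma 4

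Part (a) adapts the Fredholm argument used for IDEs in [14].

(a) We complexify $\mathcal E$ and $J$; taking real parts recovers the real statement. Write $g=\delta_\tau+k$. By Lemma 2(a), there is $r\in\mathcal E$ with $\delta_\tau r\equiv1\pmod J$. Thus $1+kr\in J$, and every element of $\mathcal E$ is congruent modulo $J$ to a compactly supported $L^2$ function.

Let $f\in L^2(0,T)$ with $T\ge\tau$. The equation $(ga)(t)=f(t)$ for $t>\tau$ is a Volterra equation of the second kind in reversed time. It has a unique solution $a\in L^2(0,T-\tau)$. The remainder $\Pi f=f-ga$ lies in $H=L^2(0,\tau)$, is congruent to $f$, and depends continuously on $f$.

The operator $f\mapsto f+\Pi(krf)$ on $H$ is a compact perturbation of the identity, and its range lies in $J$. Hence $J\cap H$ is closed and has finite codimension in $H$. So $\mathcal E/J$ has finite dimension. Distinct common zeros give distinct characters of this algebra, so there are finitely many.

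If $J\ne\mathcal E$, there is a character $\chi$ of $\mathcal E$ that vanishes on $J$. It is continuous on $H$, and hence on each $L^2(0,T)$. The function $f=-kr$ satisfies $\chi(f)=1$. Therefore $t\mapsto\chi(\delta_t)=\chi(\delta_tf)$ is continuous and multiplicative, and so equals $e^{-st}$ for some $s\in\mathbb C$. For every $a\in\mathcal E$,

$$\chi(a)=\chi(af)=\int\chi(\delta_tf)\,da(t)=\hat a(s).$$

Thus $s$ is a common zero.

(b) Let $\pi$ be the real polynomial, with leading coefficient one, whose roots are the common zeros of $\hat d$ and $\hat g$, counted with their multiplicities in $\hat d$. Let $\pi_0(s)=(s-s_0)^{\deg\pi}$, where $s_0$ is real and $\hat g(s_0)\neq0$.

If $a\in\mathcal E$ and $\hat a(z)=0$, then $\hat a(s)/(s-z)$ is the transform of the bounded, compactly supported function $t\mapsto\int_{[0,t]}e^{z(t-\nu)}da(\nu)$. By partial fractions, whenever $\hat a/\pi$ is entire, $\hat a\pi_0/\pi$ is the transform of an element of $\mathcal E$ with the same mass at $0$ as $a$. Define $d_1$ by $\hat d_1=\hat d\pi_0/\pi$. Then

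$$d_1a\in d\mathcal E\quad\text{whenever }\hat a/\pi\text{ is entire}. \tag{16}$$

Take $l>\deg\pi$. The element $g^l$ is monic, and its transform has no zero in common with $\hat d_1$. By (a), $a_0g^l+a_1d_1=1$ for some $a_0,a_1\in\mathcal E$.

Transforms of elements of $\mathcal E$ can match any finite set of Taylor coefficients that is symmetric under conjugation, because the functions $t^je^{-st}$ are linearly independent. For $s\in\Sigma$, choose $\ell_s\in\mathcal E$ whose transform equals $1$ at $s$ and $\bar s$, and $0$ at the other roots of $\pi$, to the orders given by $\pi$. Set

$$\varepsilon_*=a_0g^l,\qquad\varepsilon_s=a_1d_1\ell_s .$$

The congruences follow from (16), applied to $1-\sum_s\ell_s$, to $\ell_s\ell_{s'}$ for $s\ne s'$, and to $g^l$. If $\hat a(s)\neq0$, choose $a'\in\mathcal E$ such that $(\hat a\hat a'-\hat\ell_s)/\pi$ is entire. Then (16) gives $\varepsilon_s\equiv a_1d_1aa'\pmod d$. ∎

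## Appendix D. Proof of Lemma 11

We use two published results.

- **Borel's theorem** [15, Chapter VII]. Zero-free entire functions whose pairwise ratios are nonconstant are linearly independent over $\mathbb C$.
- **The zero-pattern bound** [16]. Given $\ell$ polynomials of degree at most $r$ in $k$ variables, the set of those that vanish at a point takes at most $\binom{\ell r+k}{k}$ values as the point varies.

Counting zero patterns to prove that a combinatorial structure has no algebraic representation is the method of [16, 17]. The step needed here is to encode the zero-free minors of an entire matrix function by one point of a space of small dimension.

Let $m=200$. For a triple $F$, let $f_F(x)=\det x_F$, a cubic polynomial on $\mathbb C^{m\times m}$. Let $M$ be entire, with $f_F\circ M\not\equiv0$ for all $F$. Let $\mathcal Z$ be the set of triples for which $f_F\circ M$ has no zero.

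The Zariski closure $\mathcal V$ of $M(\mathbb C)$ is irreducible, because the entire functions form an integral domain. Among the $f_F$ with $F\in\mathcal Z$, choose a maximal family $g_1,\dots,g_r$ such that no nontrivial product of integer powers of the $g_i\circ M$ is constant. Borel's theorem, applied to the monomials in these functions, shows that the $g_i$ are algebraically independent on $\mathcal V$.

Hence there is a nonempty Zariski open set $\mathcal V^\circ$ of smooth points of $\mathcal V$ on which no $f_F$ vanishes and the forms $\omega_i=dg_i/g_i$ are linearly independent at every point. Set $\omega_F=df_F/f_F$. We claim that

$$F\in\mathcal Z\iff\omega_F=\sum_ic_i\omega_i\ \text{ on }\mathcal V^\circ\text{ for some constants }c_i. \tag{17}$$

If $F\in\mathcal Z$, maximality gives a relation $f_F^{\,a}=c\prod_i g_i^{a_i}$ with integer exponents and $a\neq0$. It holds along $M$, hence on $\mathcal V^\circ$, and we take its logarithmic differential. Conversely, pull back the identity in (17) by $M$, whose image meets $\mathcal V^\circ$. It shows that the logarithmic derivative of $f_F\circ M$ is entire, so $F\in\mathcal Z$.

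Consider

$$
\mathcal B=\big\{(x,\xi,x',\xi'):\ x,x'\in\mathcal V^\circ,\ \xi\in T_x\mathcal V,\ \xi'\in T_{x'}\mathcal V,\ \omega_i(\xi)=\omega_i(\xi')\text{ for all }i\big\}.
$$

This is a vector bundle over $\mathcal V^\circ\times\mathcal V^\circ$, and hence a connected complex manifold. If $F\in\mathcal Z$, the holomorphic function $\omega_F(\xi)-\omega_F(\xi')$ vanishes on $\mathcal B$, by (17).

Conversely, suppose that this function vanishes on $\mathcal B$. Taking $\xi'=0$ shows that $\omega_F=\sum_ic_i(x)\omega_i$ at each $x$. The common values $\omega_i(\xi)=\omega_i(\xi')$ can be prescribed freely, so $c_i(x)=c_i(x')$ for all $x,x'$. Thus $F\in\mathcal Z$, by (17).

Choose a point of $\mathcal B$ at which all these functions with $F\notin\mathcal Z$ are nonzero. At that point, $\mathcal Z$ is exactly the set of triples for which the polynomial

$$f_F(x')\,df_F(x)[\xi]-f_F(x)\,df_F(x')[\xi']$$

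vanishes. These polynomials do not depend on $M$. There are $\ell=\binom{200}{3}=1\,313\,400$ of them, of degree $6$, in $k=4m^2=160\,000$ variables. The number of possible sets $\mathcal Z$ is therefore at most

$$\binom{6\ell+k}{k}\le\Big(\frac{e(6\ell+k)}{k}\Big)^k<256^k=2^{1\,280\,000}<2^\ell .$$

So some family of triples is not of the form $\mathcal Z$. Its complement is the required $\mathcal C$. ∎
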